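# The Inertial Proximal Algorithm beyond One Third: Universality and Failure of the Ergodic Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study bounded sequences of the inertial proximal algorithm with constant inertia $\alpha\in(0,1)$ and constant step $\lambda>0$, for maximal monotone operators with modulus of strong monotonicity $\sigma\ge0$. If $[3\alpha-1]_+^2\le 8\alpha\lambda\sigma$, the algorithm is nonexpansive in a suitable norm. We show that it becomes universal as soon as this inequality fails: in even or infinite dimension, every Lipschitz self-map of a ball is reproduced by an iterate of the algorithm for some operator. In the same range, the ergodic theorem fails for almost all starting pairs for an analytic operator on the plane, although all its sequences are bounded. We find the exact supremum of the topological entropy over $C^1$ resolvents in even dimension. In every finite dimension $d\ge2$, a Baire generic operator has positive entropy precisely at the parameters where the inequality fails. Finally, for $\sigma=0$, $\alpha>1/3$ and infinite dimension, we classify the homeomorphisms of compact metric spaces that occur in the algorithm: the only obstruction is a periodic orbit of least period $p\ge2$ with $\alpha(1+2\cos(2\pi/p))<1$.

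*Key Words:* Inertial proximal algorithm, Maximal monotone operator, Ergodic theorem, Universality, Topological entropy.

*2020 Mathematics Subject Classification:* Primary 47H05; Secondary 47H25, 37B40, 65K10.

## 1 Introduction and preliminaries

Throughout, $H$ denotes a real Hilbert space, $(\cdot,\cdot)$ its scalar product and $|\cdot|$ its norm. Multivalued operators are identified with their graphs. For $\sigma\ge0$, let $\mathcal M_\sigma(H)$ be the set of maximal monotone operators $A$ such that
$$(y_1-y_2,x_1-x_2)\ge\sigma|x_1-x_2|^2\qquad\text{for all }[x_i,y_i]\in A .$$
Thus $\mathcal M_0(H)$ consists of all maximal monotone operators. The resolvent of $A$ is $J_\lambda=(I+\lambda A)^{-1}$.

Bounded sequences of the proximal point algorithm $u_{n+1}=J_\lambda u_n$ are well understood. Such a sequence exists only if $A$ has a zero, and then both the sequence and its averages converge weakly to a zero [7, 15, 18]. Discretizing the damped oscillator $u''+\gamma u'+Au\ni0$ leads to the inertial proximal algorithm [1, 2, 12], which for constant parameters reads
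$$\begin{cases}u_{n+1}=J_\lambda\big(u_n+\alpha(u_n-u_{n-1})\big),& n\ge0,\\ u_0,u_{-1}\in H.\end{cases}\tag{1.1}$$
We always take $0<\alpha<1$ and $\lambda>0$.

Suppose that $A$ has a zero. Alvarez [1] proved weak convergence of (1.1) for every $\alpha<1$ when $A$ is a subdifferential. For general $A$, Alvarez and Attouch [2] proved it when $\alpha<1/3$, and also when $\sum|u_n-u_{n-1}|^2<\infty$. They asked for a theory governing the choice of the parameters. Larger inertia has since been accommodated by relaxing or regularizing the algorithm [3, 4].

Khatibzadeh and Ranjbar [13] took boundedness of the sequence as their starting point. Allowing variable parameters, errors and any bound $\alpha<1$ on the inertia, they obtained the existence of a zero, an ergodic theorem, and weak and strong convergence. Each of these results also assumes a condition on the unknown increments $u_n-u_{n-1}$.

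This raises the question of what a bounded sequence of (1.1) can do when nothing is assumed about its increments. Skew linear operators on the plane make (1.1) unstable for $\alpha>1/3$, but that does not answer the question. In those examples the bounded sequences are at worst asymptotic to rotations, and their averages still converge to the zero.

In this paper we show that the answer is governed by the sign of
$$\Delta=[3\alpha-1]_+^2-8\alpha\lambda\sigma ,$$
where $[t]_+=\max\{t,0\}$. For $\sigma=0$, the condition $\Delta>0$ just means $\alpha>1/3$. For $\alpha\ge1/3$ we have $\Delta<8\alpha^2$, and we put
$$\rho=\Big(1-\frac{\Delta}{8\alpha^2}\Big)^{-1/2}.$$

In Section 2 we prove that, for $\dim H\ge2$, the ergodic theorem for bounded sequences holds throughout $\mathcal M_\sigma(H)$ if and only if $\Delta\le0$. We also prove that boundedness always implies the existence of a zero if and only if $\alpha\le1/3$ or $\dim H\le2$.

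Section 3 contains the classification theorem. For $\alpha>1/3$ and $\dim H=\infty$, a homeomorphism of a compact metric space occurs in (1.1) for some maximal monotone operator if and only if each of its least periods $p\ge2$ satisfies $\alpha(1+2\cos(2\pi/p))\ge1$.

In Section 4 we assume $\Delta>0$ and that $\dim H$ is even or infinite. We show that every Lipschitz map on a ball of $H$ is reproduced by an iterate of (1.1) in the same space.

Section 5 treats $H=\mathbb R^d$, $d\ge2$. For $d$ even and $\Delta>0$, the supremum of the entropy over operators with $C^1$ resolvent is $d\log\rho$. For a generic $A\in\mathcal M_\sigma(\mathbb R^d)$, the entropy is positive exactly at those $(\alpha,\lambda)$ for which $\Delta>0$.

The case $\Delta\le0$ rests on a known idea. For $\alpha=1/3$, (1.1) is the two-step backward differentiation formula, and Proposition 2.1 below is an explicit instance of Dahlquist's $G$-stability [8]; compare also [14]. Our contribution concerns $\Delta>0$. The closest results we know in optimization are the cycles of the explicit heavy ball method [10, 14]; cycles on roots of unity are used in [10]. Our conclusions are in the spirit of Smale's theorem that competitive systems can have arbitrary dynamics [21]. We also borrow ideas from universal linear operators [9], embeddings by band-limited signals [11], universal return maps [6], and the insertion of small horseshoes [23].

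We now fix the notation and collect the facts used later.

**Notation 1.1.** We put $m=\lambda\sigma$, $\kappa=1/(2+2m)$ and $w_n=\frac1n\sum_{k=1}^nu_k$. The algorithm (1.1) iterates the map
$$F(x,x')=\big(J_\lambda((1+\alpha)x-\alpha x'),\,x\big)$$
of $H\times H$. Its fixed points are the pairs $(p,p)$ with $0\in Ap$. Complex Hilbert spaces are regarded as real ones by taking the real part of the scalar product. For $z\in\mathbb C\setminus\{0\}$ let
$$a(z)=-1+(1+\alpha)z^{-1}-\alpha z^{-2},$$
and let $\mu(z)=1/(1+a(z))$ when $a(z)\ne-1$. The sequence $u_n=z^nb$ satisfies (1.1) when $J_\lambda=\mu(z)I$.

**Definition 1.2.** A map $J:H\to H$ is *admissible* if $\operatorname{Lip}(J-\kappa I)\le\kappa$. It is *strict* if $\operatorname{Lip}(J-\kappa I)<\kappa$.

Admissibility is equivalent to $(Jy-Jy',y-y')\ge(1+m)|Jy-Jy'|^2$. Hence, by Minty's theorem, the admissible maps are exactly the resolvents $J_\lambda$ of the operators in $\mathcal M_\sigma(H)$. A strict map is a bi-Lipschitz bijection with Lipschitz constant less than $1$. The map $\mu(z)I$ is strict if and only if $\operatorname{Re}a(z)>m$.

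**Lemma 1.3.** *We have*
$$\operatorname{Re}a(e^{i\theta})=(1-\cos\theta)\big(\alpha(1+2\cos\theta)-1\big).\tag{1.2}$$
*If $\Delta>0$, then $m<1/2$, $\kappa>1/3$ and $\rho>1$, and for each $r\in[1,\rho)$ the inequality $\operatorname{Re}a(z)>m$ holds on an open arc of the circle $|z|=r$.*

*Proof.* For $z=re^{i\theta}$,
$$r^2(\operatorname{Re}a(z)-m)=-(1+m)r^2+(1+\alpha)r\cos\theta-\alpha(2\cos^2\theta-1),$$
which gives (1.2). Let $\Delta>0$. Then $\alpha>1/3$, $\rho>1$ and $m<(3\alpha-1)^2/(8\alpha)<1/2$. The definition of $\rho$ can be written as
$$\frac{\alpha}{\rho^2}=1+m-\frac{(1+\alpha)^2}{8\alpha}.\tag{1.3}$$
Since $3(1+\alpha)^2\le16\alpha$ on $[1/3,1]$, this yields $(1+\alpha)\rho\le4\alpha$. So we may choose $\cos\theta=(1+\alpha)r/(4\alpha)$. Then $r^2(\operatorname{Re}a(z)-m)=\alpha(1-r^2/\rho^2)>0$. $\square$

**Lemma 1.4.** (Baillon's theorem [5]) *If a nonexpansive self-map of a Hilbert space has a bounded orbit, then it has a fixed point, and the Cesàro means of every orbit converge weakly to a fixed point.*

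**Lemma 1.5.** [19, Theorems 12.41 and 12.32] *In finite dimension, the range of a maximal monotone operator contains the interior of its convex hull. Moreover, for each $\lambda>0$, graph convergence of maximal monotone operators is equivalent to locally uniform convergence of their resolvents $J_\lambda$.*

The last lemma is the standard consequence of Ruelle's inequality [20] and the variational principle [22].

**Lemma 1.6.** *Let $G$ be a $C^1$ self-map of a Euclidean space, and let $K$ be compact with $G(K)\subset K$. Then the topological entropy of $G|_K$ is at most $\max_{x\in K}\sum_i[\log s_i(x)]_+$, where the $s_i(x)$ are the singular values of $DG(x)$.*

## 2 Bounded Sequences, Zeros and Averages

We first treat the case $\Delta\le0$. We then determine when boundedness implies the existence of a zero, and when it implies convergence of the averages.

**Proposition 2.1.** *Let $A\in\mathcal M_\sigma(H)$.*

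*(a) If $\alpha\ge1/3$ and $c=(1+\alpha)\rho/(4\alpha)$, then $F$ is $\rho$-Lipschitz for the norm*
$$\|(x,x')\|^2=|x|^2+|2cx-\rho x'|^2 .\tag{2.1}$$

*(b) If $\Delta\le0$, then $F$ is nonexpansive for an equivalent Hilbert norm on $H\times H$.*

*Proof.* Let $x_-,x,x_+$ be three consecutive terms of the difference of two sequences generated by (1.1). Since $A\in\mathcal M_\sigma(H)$,
$$\big((1+m)x_+-(1+\alpha)x+\alpha x_-,\,x_+\big)\le0.\tag{2.2}$$
For every real $c$, expansion gives
$$\begin{aligned}2\big((1+2c^2)y_+-4cy+y_-,\,y_+\big)={}&|y_+|^2+|2cy_+-y|^2-|y|^2-|2cy-y_-|^2\\&+|y_+-2cy+y_-|^2 .\end{aligned}\tag{2.3}$$
For (a), take $y_+=x_+/\rho$, $y=x$ and $y_-=\rho x_-$. Formula (1.3), which is valid for all $\alpha\ge1/3$, gives $(1+m)\rho^2=\alpha(1+2c^2)$. So (2.2) says that the left side of (2.3) is nonpositive. Hence $\|(x_+,x)\|\le\rho\|(x,x_-)\|$.

This also proves (b) for $\alpha\ge1/3$. For $\alpha<1/3$, (2.2) implies
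$$\alpha(3x_+-4x+x_-,x_+)+(1-3\alpha)(x_+-x,x_+)\le0 .$$
By (2.3) with $c=1$, the map $F$ is nonexpansive for the norm whose square is $(1-2\alpha)|x|^2+\alpha|2x-x'|^2$. $\square$

**Theorem 2.2.** *The following are equivalent.*

*(a) Every maximal monotone operator on $H$ for which (1.1) generates some bounded sequence has a zero.*

*(b) $\alpha\le1/3$ or $\dim H\le2$.*

*Proof.* If $\alpha\le1/3$, then (a) follows from Proposition 2.1 and Lemma 1.4.

Let $\dim H\le2$ and let $\{u_n\}$ be bounded. Put $v_n=u_n-u_{n-1}$ and $\xi_n=(\alpha v_{n-1}-v_n)/\lambda\in Au_n$. The partial sums of $\sum\xi_n$ are bounded. If $0$ is interior to the convex hull of the range of $A$, Lemma 1.5 provides a zero. Otherwise there is a unit vector $e$ with $(\xi,e)\ge0$ on that range. Then $\sum(\xi_n,e)<\infty$, and so $(v_n,e)\to0$.

Replace $\{u_n\}$ by a termwise limit of a sequence of its shifts tending to infinity. This is again a bounded sequence generated by (1.1), and now all $v_n$ and $\xi_n$ lie in $e^\perp$, which has dimension at most one. A monotone relation on a line is contained in the subdifferential of a proper convex function $\varphi$. Therefore
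$$\lambda\big(\varphi(u_n)-\varphi(u_{n-1})\big)\le\lambda(\xi_n,v_n)\le\tfrac\alpha2|v_{n-1}|^2-\tfrac\alpha2|v_n|^2-(1-\alpha)|v_n|^2 .$$
Summation gives $v_n\to0$, and hence $\xi_n\to0$. Every cluster point of $\{u_n\}$ is then a zero of $A$.

Now let $\alpha>1/3$ and $\dim H\ge3$. By taking a product with the identity, it suffices to give a counterexample on $\mathbb C\times\mathbb R$. Choose $|\zeta|=1$ with $\operatorname{Re}a(\zeta)>0$, and write $\lambda/a(\zeta)=b+i\omega$, so that $b>0$. Following an example in [17, Section 23], let
$$\varphi(x,s)=\max\{1-\sqrt s,\,|x|\}\quad(s\ge0),\qquad\varphi(x,s)=+\infty\quad(s<0).$$
The operator $B(x,s)=2b\,\partial\varphi(x,s)+(i\omega x,0)$ is maximal monotone. Since $\varphi(0,s)=1-\sqrt s$ on $[0,1]$, the set $B(0,0)$ is empty. Thus $A=B^{-1}$ has no zero. On the other hand, $(\zeta^n,0)\in\partial\varphi(2\zeta^n,0)$. So the bounded sequence $u_n=(2(b+i\omega)\zeta^n,0)$ satisfies $a(\zeta)u_n\in\lambda Au_n$, which is (1.1). $\square$

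The next lemma lets us prescribe the asymptotic behavior of all sequences of the algorithm at once.

**Lemma 2.3.** *Let $|\zeta|=1$ and $\operatorname{Re}a(\zeta)>m$. There is $\varepsilon>0$ with the following property. If $g:\mathbb C\to\mathbb C$ satisfies $\operatorname{Lip}(g-\zeta I)\le\varepsilon$, then $g$ is bijective and*
$$A=\lambda^{-1}\big(-I+(1+\alpha)g^{-1}-\alpha\, g^{-1}\circ g^{-1}\big)$$
*is a Lipschitz operator in $\mathcal M_\sigma(\mathbb C)$. There is a continuous map $\Pi:\mathbb C^2\to\mathbb C$ such that every sequence generated by (1.1) satisfies*
$$u_n-g^n(\Pi(u_0,u_{-1}))\to0 .$$
*If $\Gamma$ is a point or a rectifiable curve, then $\Pi^{-1}(\Gamma)$ has Lebesgue measure zero.*

*Proof.* Fix $\ell>1$ with $\alpha\ell^4<1$, and $\eta\in(0,1)$ with $(1-\eta)^2\ge1/\ell$. We take $\varepsilon\le\eta$ sufficiently small. Then $g$ is bijective and $\operatorname{Lip}g^{\pm1}\le\ell$.

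Put $S=(1+\alpha)I-\alpha g^{-1}$ and $s=1+\alpha-\alpha/\zeta$, so that $|s|\ge1$. Then $S$ is bijective, and $S^{-1}=s^{-1}I+E$ with $\operatorname{Lip}E=O(\varepsilon)$. The resolvent of $A$ is $J=g\circ S^{-1}$. Since $\operatorname{Lip}(J-\mu(\zeta)I)=O(\varepsilon)$, the map $J$ is strict.

In terms of $d_n=u_{n-1}-g^{-1}(u_n)$, the algorithm becomes
$$d_{n+1}=\alpha s^{-1}d_n+E(Su_n)-E(Su_n-\alpha d_n),\qquad u_{n+1}=g(u_n-d_{n+1}).\tag{2.4}$$
Hence $|d_{n+1}|\le\alpha\ell|d_n|$. For $k\ge n$ we have
$$|g^{n-k-1}(u_{k+1})-g^{n-k}(u_k)|\le\ell^{k-n}|d_{k+1}| .$$
It follows that $\Pi=\lim_kg^{-k}(u_k)$ exists, locally uniformly in the starting pair, and that
$$|u_n-g^n(\Pi)|\le C|d_0|(\alpha\ell)^n.\tag{2.5}$$

Now take two sequences with the same $d_0$, and denote differences between them by $\delta$. Suppose that $|\delta d_n|\le\eta|\delta u_n|$, as is the case for $n=0$. By (2.4),
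$$|\delta d_{n+1}|\le(\alpha\eta+O(\varepsilon))|\delta u_n|\le\alpha\ell\eta|\delta u_n|,\qquad|\delta u_{n+1}|\ge(1-\eta)^2|\delta u_n|\ge\ell^{-1}|\delta u_n| .$$
So the supposition holds for $n+1$, and by induction $|\delta u_n|\ge\ell^{-n}|\delta u_0|$. Together with (2.5), this gives
$$|\delta u_0|\le\ell^{2n}\big(|\delta\Pi|+2C|d_0|\alpha^n\big)\qquad(n\ge0).$$
Cover $\Gamma$ by $O(\alpha^{-n})$ sets of diameter $\alpha^n$. For fixed $d_0$, the set of $u_0$ with $\Pi\in\Gamma$ is then covered by $O(\alpha^{-n})$ sets of diameter $O(\ell^{2n}\alpha^n)$. Its area is $O((\alpha\ell^4)^n)$ for every $n$, and so it is zero. The change of variables $(u_0,u_{-1})\mapsto(u_0,d_0)$ preserves measure, and Fubini's theorem completes the proof. $\square$

**Theorem 2.4.** *(a) Let $\Delta\le0$ and $A\in\mathcal M_\sigma(H)$. For every bounded sequence generated by (1.1), the averages $w_n$ converge weakly to a zero of $A$.*

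*(b) Let $\Delta>0$. There is a real analytic, Lipschitz, strongly monotone operator $A\in\mathcal M_\sigma(\mathbb R^2)$ with $A0=0$ for which every sequence generated by (1.1) is bounded and the following holds. For all starting pairs outside a closed set of measure zero, the cluster set of $\{w_n\}$ is a circle of positive radius centered at $0$. In particular, $\{w_n\}$ diverges and none of its cluster points is a zero of $A$.*

*Proof.* Part (a) follows from Proposition 2.1 and Lemma 1.4.

For (b), we may increase $\sigma$ slightly and so assume $\sigma>0$. By Lemma 1.3 there is $\zeta\ne1$ with $\operatorname{Re}a(\zeta)>m$ and $\zeta^q=1$ for some positive integer $q$. Let $\Phi_t$ be the flow of
$$z'=(v^3+iv^2)z,\qquad v=\frac{1-|z|^2}{1+|z|^2}.$$
This vector field is real analytic and globally Lipschitz, and it commutes with rotations. We have $v'=-(1-v^2)v^3$, so all forward orbits are bounded. If $|z(0)|\notin\{0,1\}$, then $v\to0$ and
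$$(v^{-2})'=2(1-v^2)\to2,\qquad\big(\tfrac12\log(v^{-2}-1)\big)'=v^2=(\arg z)' .$$
Consequently $z(t)=c_0t^{i/2}+o(1)$ with $|c_0|=1$.

For small $\tau>0$ put
$$\Theta(z)=z+\tau\Big(\frac{2z}{1+|z|^2}\Big)^q,\qquad g=\Theta\circ(\zeta\Phi_\tau)\circ\Theta^{-1}.$$
Then $g$ is an analytic diffeomorphism, $g(0)=0$ and $\operatorname{Lip}(g-\zeta I)=O(\tau)$. Let $A$ be the operator of Lemma 2.3. Forward orbits of $g$ are bounded, so all sequences generated by (1.1) are bounded.

If the starting pair lies outside the closed null set $\Pi^{-1}\big(\Theta(\{0\}\cup\{|z|=1\})\big)$, then
$$u_n=c_1\zeta^nn^{i/2}+\tau c_1^q\,n^{iq/2}+o(1)$$
for some $|c_1|=1$. Summation by parts gives $\sum_{k\le n}\zeta^kk^{i/2}=O(\log n)$. Comparing the sum of the second terms with an integral, we obtain
$$w_n=\frac{\tau c_1^q}{1+iq/2}\,n^{iq/2}+o(1),$$
and the assertion follows. $\square$

**Remark 2.5.** Taking a product with $(3/\lambda)I$ gives a counterexample to the ergodic theorem in every space of dimension at least two. Theorems 2.2 and 2.4 show that, for every $\alpha>1/3$, the hypotheses on the increments cannot simply be omitted from Proposition 2.2 or from Theorems 2.4, 3.5, 5.1 and 5.3 of [13].

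**Remark 2.6.** Let $\Delta>0$ and $\sigma>0$. Then no other method of averaging can always recover the zero. With $\zeta$ as above, prescribe $J(\zeta^{n+1}/\mu(\zeta))=\zeta^{n+1}$ for all $n$, and $J(p)=p$. For small $|p|$, the map $J-\kappa I$ is $\kappa$-Lipschitz on this finite set, and Kirszbraun's theorem extends it to $\mathbb C$. Thus the same sequence $u_n=\zeta^n$ is generated by operators whose unique zeros fill a disc.

## 3 Classification of the Compact Dynamics

In this section $\sigma=0$ and $\alpha>1/3$. We determine which homeomorphisms of compact metric spaces occur in the algorithm. Put
$$\theta_\alpha=\arccos\frac{1-\alpha}{2\alpha},\qquad P=\frac{2\pi}{\theta_\alpha}>4 .$$
By (1.2), $\operatorname{Re}a(e^{i\theta})$ is positive for $0<|\theta|<\theta_\alpha$ and negative for $\theta_\alpha<|\theta|\le\pi$. It vanishes at $0$ and at $\pm\theta_\alpha$.

Let $T$ be a homeomorphism of a nonempty compact metric space $X$. For a continuous map $u$ from $X$ to a Hilbert space, define
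$$Lu=-u+(1+\alpha)\,u\circ T^{-1}-\alpha\, u\circ T^{-2},\qquad M_u(x,y)=\big(Lu(x)-Lu(y),\,u(x)-u(y)\big).$$
The sequences $n\mapsto u(T^nx)$ satisfy (1.1) exactly when $Lu(x)\in\lambda Au(x)$ for all $x$. A maximal monotone $A$ with this property exists exactly when $M_u\ge0$. Note that $M_{u\oplus v}=M_u+M_v$.

The first lemma produces many maps with $M_u\ge0$. They take values in $L^2(0,\infty;\ell^2_{\mathbb C})$, whose scalar product is used to compute $M_u$. We write $\hat\chi(k)=\int\chi(\theta)e^{-ik\theta}d\theta$.

**Lemma 3.1.** *Let $\chi\in C_c^\infty(0,\theta_\alpha)$, and let $\Phi:X\to\ell^2$ be continuous with $|\Phi|\le1$. There is a continuous map $u:X\to H^1(0,\infty;\ell^2_{\mathbb C})$, bounded by a constant depending only on $\chi$ and $\alpha$, such that $Lu=-\partial_tu$ and*
$$M_u(x,y)=\frac12\Big|\sum_{k\in\mathbb Z}\hat\chi(k)\big(\Phi(T^kx)-\Phi(T^ky)\big)\Big|^2 .$$

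*Proof.* Put
$$\psi_k(t)=\int\chi(\theta)\,e^{-ik\theta}\,e^{-a(e^{i\theta})t}\,d\theta\qquad(t\ge0).$$
On the support of $\chi$, the real part of $a(e^{i\theta})$ has a positive lower bound. So, up to a constant factor, the $\psi_k$ are the Fourier coefficients of a smooth periodic function with values in $H^1(0,\infty)$. Hence $\sum_k\|\psi_k\|_{H^1}<\infty$.

Define $u(x)(t)=\sum_k\psi_k(t)\Phi(T^kx)$. Replacing $x$ by $T^{-1}x$ replaces $\psi_k$ by $\psi_{k+1}$, and
$$-\psi_k+(1+\alpha)\psi_{k+1}-\alpha\psi_{k+2}=-\psi_k' .$$
Thus $Lu=-\partial_tu$. Integration in $t$ gives $M_u(x,y)=\frac12|u(x)(0)-u(y)(0)|^2$, and $\psi_k(0)=\hat\chi(k)$. $\square$

Let $Z$ be the set of periodic points of $T$ of least period at most $P$. Let $\mathcal E$ be the union of $Z\times Z$ and the diagonal of $X\times X$. Both sets are closed. The point of the next lemma is that its constant does not depend on $K$.

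**Lemma 3.2.** *There is a constant $C$ such that, for every compact $K\subset (X\times X)\setminus\mathcal E$, some finite direct sum $u$ of maps from Lemma 3.1 satisfies $\sup_X\|u\|_{H^1}\le C$ and $M_u\ge1$ on $K$.*

*Proof.* Let $\mathcal S$ be the set of $s\in[-1,1]^{\mathbb Z}$ with $s_0=1$ that have the following form. There are an integer $p$, with $p=0$ or $p>P$, and an integer $j\notin p\mathbb Z$, such that
$$s\ge0\text{ on }p\mathbb Z,\qquad s\le0\text{ on }j+p\mathbb Z,\qquad s=0\text{ elsewhere.}$$

The set $\mathcal S$ is compact in the product topology. Indeed, take a convergent sequence in $\mathcal S$. If some $p>0$ occurs infinitely often, we may also fix $j$ modulo $p$, and the limit has the same form. Otherwise, along a subsequence, $p=0$ or $p\to\infty$. The limit then has at most one nonzero entry besides $s_0$, and that entry is negative. So the limit has the stated form with $p=0$.

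We claim that for each $s\in\mathcal S$ some $\chi\in C_c^\infty(0,\theta_\alpha)$ satisfies $\sum_k\hat\chi(k)s_k\ne0$. If $p>0$, take $\theta_0=2\pi/p$. If $p=0$, take any $\theta_0\in(0,\theta_\alpha)$ with $e^{ij\theta_0}\ne1$. In both cases
$$0<\theta_0<\theta_\alpha,\qquad e^{ip\theta_0}=1,\qquad e^{ij\theta_0}\ne1 .$$
Let $\chi(\theta)=(\beta*\beta)(\theta-\theta_0)$, where $\beta\ge0$ is a nonzero even smooth function with small support. Then $\hat\chi(k)=b_ke^{-ik\theta_0}$ with $b_k\ge0$ and $b_0>0$. Therefore
$$\sum_k\hat\chi(k)s_k=S_1-e^{-ij\theta_0}S_2\qquad\text{with }S_1>0,\ S_2\ge0,$$
and this number is not zero.

Since $\hat\chi\in\ell^1$, these sums depend continuously on $s$. By compactness and scaling, there are $\chi_1,\dots,\chi_N$ such that
$$\sum_{i=1}^N\Big|\sum_k\hat\chi_i(k)s_k\Big|^2\ge4\qquad(s\in\mathcal S).\tag{3.1}$$

For each $n$, take a finite continuous partition of unity $\{\phi_l\}$ on $X$ whose supports have diameter less than $1/n$, and put $\Phi_n=(\sqrt{\phi_l})_l$. The values of $\Phi_n$ are unit vectors with nonnegative scalar products. They are orthogonal at points whose distance is at least $1/n$. Let $u^n$ be the direct sum over $i$ of the maps that Lemma 3.1 associates with $\chi_i$ and $\Phi_n$. These maps are bounded independently of $n$ and $K$.

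Suppose that for every $n$ there is $(x_n,y_n)\in K$ with $M_{u^n}(x_n,y_n)<1$. Along a subsequence, $(x_n,y_n)\to(x,y)\notin\mathcal E$. Then $x\ne y$, and by the symmetry of $M_{u^n}$ we may assume $x\notin Z$. We may also assume that, for every $k$, the numbers
$$s^n_k=\big(\Phi_n(T^kx_n),\Phi_n(x_n)\big)-\big(\Phi_n(T^ky_n),\Phi_n(x_n)\big)\in[-1,1]$$
converge to a limit $s_k$.

The first term vanishes for large $n$ unless $T^kx=x$, and the second unless $T^ky=x$. The set $\{k:T^kx=x\}$ is $p\mathbb Z$, where $p=0$ or $p>P$. The set $\{k:T^ky=x\}$ is either empty or a coset of $p\mathbb Z$ not containing $0$. Hence $s\in\mathcal S$. By the Cauchy–Schwarz inequality,
$$M_{u^n}(x_n,y_n)\ge\frac12\sum_i\Big|\sum_k\hat\chi_i(k)s_k^n\Big|^2 .$$
By (3.1) and dominated convergence, the right side has a limit of at least $2$. This contradiction shows that some $u^n$ has the required property. $\square$

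**Theorem 3.3.** *Let $1/3<\alpha<1$, $\lambda>0$ and $\dim H=\infty$. For a homeomorphism $T$ of a nonempty compact metric space $X$, the following are equivalent.*

*(a) For some maximal monotone operator on $H$, the map $T$ is topologically conjugate to the restriction of $F$ to a compact invariant set.*

*(b) Every periodic point of $T$ of least period $p\ge2$ satisfies*
$$\alpha\Big(1+2\cos\frac{2\pi}p\Big)\ge1 .$$

*Proof.* The inequality in (b) is equivalent to $p\ge P$.

Assume (a). A point of least period $p\ge2$ yields a nonconstant $p$-periodic sequence satisfying (1.1). In the complexification of $H$, write it as $u_n=\sum_{\zeta^p=1}\zeta^nb_\zeta$. The vectors $\xi_n=\sum_\zeta a(\zeta)\zeta^nb_\zeta$ belong to $\lambda Au_n$, and their sum over a period is zero. Summing the monotonicity inequalities over all pairs of indices in a period, we get
$$0\le\frac1p\sum_{n=1}^p(\xi_n,u_n)=\sum_{\zeta^p=1,\ \zeta\ne1}\operatorname{Re}a(\zeta)\,|b_\zeta|^2 .$$
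If $p<P$, every coefficient $\operatorname{Re}a(\zeta)$ in this sum is negative, which forces $\{u_n\}$ to be constant. Hence $p\ge P$.

Assume (b). Put $q=P$ if $P$ is an integer, and $q=1$ otherwise. Every point of $Z$ then has least period $1$ or $q$. We first separate the points of $Z$.

Let $\{f_i\}$ be dense in the unit ball of $C(X;\mathbb R)$, and let $G=(2^{-i}f_i)_i:X\to\ell^2_{\mathbb C}$. The values of $G$ at distinct points are linearly independent. With $\omega=e^{2\pi i/q}$, define on $X$
$$h_1=\sum_{k=0}^{q-1}G\circ T^k,\qquad h_2=\sum_{k=0}^{q-1}\omega^{-k}\,G\circ T^k,\qquad h=h_1\oplus h_2 .$$
On $Z$ we have $h_1\circ T=h_1$ and $h_2\circ T=\omega h_2$. Hence $Lh_1=0$ and $Lh_2=a(\omega)h_2$ on $Z$. Since $\operatorname{Re}a(\omega)=0$, the function $M_h$ vanishes on $\mathcal E$. By linear independence, $h_1$ separates different orbits in $Z$, and $h_2$ separates the points of each such orbit. So $h$ is injective on $Z$.

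Outside $\mathcal E$ the function $M_h$ may be negative, and we correct this by Lemma 3.2. The continuous function
$$\eta=|M_h|+\operatorname{dist}(\cdot,\mathcal E)$$
on $X\times X$ vanishes exactly on $\mathcal E$. Choose $\eta_0>0$ with $\eta\le\eta_0$. For $j\ge1$, let $v^j$ be the map given by Lemma 3.2 for $K_j=\{\eta\ge4^{-j}\eta_0\}$. The $v^j$ are uniformly bounded, so
$$u=h\oplus\bigoplus_{j\ge1}2^{1-j}\sqrt{\eta_0}\;v^j$$
is a continuous map into a separable Hilbert space. We identify that space with a subspace of $H$.

All $M_{v^j}$ are nonnegative, so $M_u\ge0$ on $\mathcal E$. At a point outside $\mathcal E$, choose $j$ with $4^{-j}\eta_0\le\eta\le4^{1-j}\eta_0$. At that point
$$M_u\ge M_h+4^{1-j}\eta_0\ge M_h+\eta>0 .$$
Thus $M_u\ge0$ everywhere, and $u$ is injective. Let $A$ be a maximal monotone extension of $\{[u(x),\lambda^{-1}Lu(x)]:x\in X\}$. The map $x\mapsto(u(x),u(T^{-1}x))$ is the required conjugacy. $\square$

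**Remark 3.4.** Every homeomorphism without periodic points, and so every infinite minimal system, occurs for each $\alpha>1/3$. The periods $2$, $3$ and $4$ never occur. A period $p\ge5$ occurs exactly when $\alpha\ge1/(1+2\cos(2\pi/p))$. These thresholds decrease to $1/3$; the first two are $(\sqrt5-1)/2$ and $1/2$.

**Remark 3.5.** Suppose that $T$ has at most one fixed point and that the inequalities in (b) are strict. Then $\mathcal E$ is the diagonal, $h$ may be omitted, and $Lu=-\partial_tu$. So one linear maximal monotone operator serves for all such $T$ and all $\alpha>1/3$. It is $A=-\lambda^{-1}d/dt$ on $L^2(0,\infty;\ell^2)$, with domain $H^1$.

## 4 Simulation of Arbitrary Maps

We return to general $\sigma\ge0$ and show that universality is already present in the plane, if the sequence is observed at regular intervals. The idea is to use a periodic sequence as a clock and to place a different resolvent near each of its points.

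**Lemma 4.1.** *Let $J$ be strict, let $Y_1,\dots,Y_N\in H$ be distinct, and let $R>0$. Let $G_1,\dots,G_N$ be admissible maps, each of which agrees with a strict map outside a bounded set. For all small $t>0$ there is an admissible map $\tilde J$ such that*
$$\tilde J(Y_i+ty)=J(Y_i)+tG_i(y)\qquad(|y|\le R,\ 1\le i\le N).$$
*Moreover, $\tilde J=J$ outside a bounded set and $\sup|\tilde J-J|=O(t)$. If $J$ and the $G_i$ are $C^\infty$, so is $\tilde J$.*

*Proof.* Enlarge $R$ so that $R\ge1$ and each $G_i$ agrees with a strict map on $\{|y|>R-1\}$. Choose $\kappa'<\kappa$ such that $J$ and these strict maps all differ from $\kappa I$ by $\kappa'$-Lipschitz maps. Put
$$J^t_i(y)=t^{-1}\big(J(Y_i+ty)-J(Y_i)\big).$$
For $|y|\ge R$ we have $|G_i(y)-J_i^t(y)|\le C|y|$, with $C$ independent of $t$.

Fix $\eta>0$ with $\kappa'+C\eta<\kappa$. Choose a smooth radial function $\chi:H\to[0,1]$ with bounded support, equal to $1$ for $|y|\le R$, such that $|\nabla\chi(y)|\le\eta/|y|$. A slowly varying function of $\log|y|$ will do. The map
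$$\chi G_i+(1-\chi)J_i^t-\kappa I$$
has local Lipschitz constant at most $\kappa$ where $|y|<R$, and at most $\kappa'+C\eta$ where $|y|\ge R$.

For small $t$, the balls $Y_i+t\operatorname{supp}\chi$ are disjoint. On the $i$th ball define
$$\tilde J(Y_i+ty)=J(Y_i)+t\big(\chi G_i+(1-\chi)J_i^t\big)(y),$$
and put $\tilde J=J$ elsewhere. This map has all the stated properties. $\square$

**Theorem 4.2.** *Let $\Delta>0$, let $H\ne\{0\}$ have even or infinite dimension, and let $1<r<\rho$. The following holds for every sufficiently large prime $Q$.*

*Let $f:H\to H$ satisfy $\operatorname{Lip}f\le r^Q$. There is a Lipschitz map $e:H\to H$ such that, for every $R>0$, there are $A\in\mathcal M_\sigma(H)$ and $b,b'\in H$ with*
$$F^Q(b+x,\ b'+x')=\big(b+f(x),\ b'+e(x)\big)\qquad(|x|,|x'|\le R).\tag{4.1}$$
*All sequences generated by (1.1) for this $A$ are bounded. If $f$ is $C^\infty$, so is $J_\lambda$.*

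*Proof.* Give $H$ a complex structure. By Lemma 1.3, choose $z$ with $r<|z|<\rho$ and $\operatorname{Re}a(z)>m$.

*Step 1: a periodic schedule of resolvents.* Put $\beta=\alpha/(1+\alpha)^2$, so that $0<\beta<\kappa$. Consider the recursion
$$x_{n+1}=G_n(y_n),\qquad y_n=(1+\alpha)x_n-\alpha x_{n-1},\qquad x_0=x,\quad x_{-1}=x',$$
where
$$G_0=G_{Q-4}=0,\qquad G_1=\dots=G_{Q-5}=\mu(z)I,\qquad G_{Q-3}=G_{Q-1}=\kappa I,\qquad G_{Q-2}=\beta I+E .$$
The map $E$ will be chosen below.

For $0\le n\le Q-4$ we have $x_n=t_nx$, where $t_0=1$, $t_1=0$ and
$$t_{n+1}=\mu(z)\big((1+\alpha)t_n-\alpha t_{n-1}\big).$$
The characteristic roots are $z$ and $z'=\alpha\mu(z)/z$, and $0<|z'|<1$. Hence
$$t_n=\frac{z'z^n-zz'^n}{z'-z}.$$
So $s=-\kappa\alpha t_{Q-4}$ satisfies $|s|\ge c_0|z|^Q$ for large $Q$, with $c_0>0$ independent of $Q$. The last four steps give
$$x_{Q-3}=0,\qquad x_{Q-2}=sx,\qquad x_{Q-1}=\frac{\alpha s}{1+\alpha}x+E((1+\alpha)sx),$$
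$$x_Q=\kappa(1+\alpha)\,E((1+\alpha)sx).$$
In the last step the inertial term has canceled the linear part exactly. We now choose
$$E(y)=\frac1{\kappa(1+\alpha)}\,f\Big(\frac y{(1+\alpha)s}\Big).$$
Then $x_Q=f(x)$, and we define $e(x)=x_{Q-1}$. Since $\operatorname{Lip}E\le C(r/|z|)^Q$, we have $\operatorname{Lip}E<\beta$ for large $Q$, uniformly in $f$. Thus all $G_n$ except $G_0$ and $G_{Q-4}$ are strict.

For $|x|,|x'|\le R$, all the $y_n$ lie in some ball $\{|y|\le R_1\}$. Replace the two zero maps by $y\mapsto\kappa\vartheta(|y|)y$. Here $\vartheta$ is smooth and nondecreasing, vanishes on $[0,R_1]$, equals $1$ near infinity, and satisfies $t\vartheta'(t)\le1$. The derivative of this map is self-adjoint with spectrum in $[0,2\kappa]$. So the map is admissible, and it equals $\kappa I$ outside a bounded set. The replacement does not affect the recursion for $|x|,|x'|\le R$.

*Step 2: one resolvent for the whole schedule.* For large $Q$, Lemma 1.3 provides $\zeta\ne1$ with $\zeta^Q=1$ and $\operatorname{Re}a(\zeta)>m$. Fix $b_0\ne0$. Since $Q$ is prime, the points
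$$Y_n=\zeta^{n+1}b_0/\mu(\zeta),\qquad0\le n<Q,$$
are distinct. Apply Lemma 4.1 to $\mu(\zeta)I$, the points $Y_n$, the maps $G_n$ and the radius $R_1$. For the resulting resolvent $\tilde J$, the points $u_n=\zeta^nb_0+tx_n$ satisfy
$$\tilde J\big((1+\alpha)u_n-\alpha u_{n-1}\big)=\tilde J(Y_n+ty_n)=u_{n+1}\qquad(0\le n<Q).$$
This is (4.1) up to a dilation.

*Step 3: boundedness.* Apply Lemma 4.1 once more, to insert $\tilde J$ at the origin into the strict map $I/4$. Use a radius large enough to contain all the points $Y_n+ty_n$. Conjugation by a dilation preserves admissibility. We thus obtain an admissible $J_\lambda$ that satisfies (4.1) and equals $I/4$ outside a bounded set. Every sequence generated by (1.1) then satisfies
$$|u_{n+1}|\le\tfrac34\max\{|u_n|,|u_{n-1}|\}+C,$$
and is therefore bounded. All the maps used are smooth when $f$ is. $\square$

**Remark 4.3.** Let $f$ be any Lipschitz self-map of a closed ball $D$. Extend it to $H$ by composing with the projection onto $D$, and take $Q$ and then $R$ large. By (4.1),
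$$u_{kQ}=b+f^k(x)\qquad(k\ge0)$$
whenever $u_0=b+x$, $x\in D$ and $|u_{-1}-b'|\le R$. This set of starting pairs has nonempty interior. For example, Moore's smooth planar maps that simulate Turing machines [16] occur for strongly monotone operators on $\mathbb R^2$, for every $\alpha>1/3$.

The bound $\rho$ in Theorem 4.2 cannot be increased. By Proposition 2.1, (4.1) forces the Lipschitz constant of $f$ on $\{|x|\le R\}$ to be at most $\sqrt{1+4c^2}\,\rho^Q$.

## 5 Entropy and Generic Operators

In this last section $H=\mathbb R^d$ with $d\ge2$, and $k$ is the largest even integer not exceeding $d$. Let $\operatorname{ent}(A;\alpha,\lambda)$ be the supremum of the topological entropies of $F|_K$ over nonempty compact sets $K$ with $F(K)\subset K$. It is taken to be zero if there is no such set. By Proposition 2.1, it vanishes when $\Delta\le0$.

We use a standard form of horseshoe. For a positive integer $N$, put
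$$D=[-1,1]^k,\qquad f_N(x)=\big(2\sin(2\pi Nx_1),\dots,2\sin(2\pi Nx_k)\big).$$
Then $\operatorname{Lip}f_N=4\pi N$. The cube $D$ contains $N^k$ disjoint closed cubes $D_i$, each of which $f_N$ maps homeomorphically onto $[-2,2]^k$.

**Lemma 5.1.** *Let $B\subset\mathbb R^l$ be compact and convex with nonempty interior. Let $G=(G_1,G_2)$ be a continuous self-map of $\mathbb R^k\times\mathbb R^l$ such that*
$$|G_1(x,z)-f_N(x)|<1,\qquad G_2(x,z)\in\operatorname{int}B\qquad\text{for all }(x,z)\in D\times B.\tag{5.1}$$
*Then $G$ has entropy at least $k\log N$ on some compact forward invariant set.*

*Proof.* Take a word $(i_j)$ indexed by $j\in\mathbb Z/n\mathbb Z$. Define a continuous self-map of $\prod_j(D_{i_j}\times B)$ by
$$\tilde x_j=(f_N|_{D_{i_j}})^{-1}\big(x_{j+1}+f_N(x_j)-G_1(x_j,z_j)\big),\qquad\tilde z_{j+1}=G_2(x_j,z_j).$$
By Brouwer's theorem it has a fixed point. This is a periodic orbit of $G$ with the given itinerary.

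Let $K$ be the compact set of points whose forward orbit stays in $\bigcup_iD_i\times B$. The itinerary map from $K$ to the one-sided full shift on $N^k$ symbols is continuous and has dense image. It is therefore onto, and the entropy bound follows. $\square$

Condition (5.1) persists under perturbations of $G$ that are uniformly small on $D\times B$.

**Theorem 5.2.** *Let $\Delta>0$. The supremum of $\operatorname{ent}(A;\alpha,\lambda)$ over all $A\in\mathcal M_\sigma(\mathbb R^d)$ with $C^1$ resolvent $J_\lambda$ lies between $k\log\rho$ and $d\log\rho$. For even $d$ it therefore equals*
$$-\frac d2\log\Big(1-\frac{(3\alpha-1)^2-8\alpha\lambda\sigma}{8\alpha^2}\Big).$$
*The same is true of the supremum over single-valued, Lipschitz, $C^\infty$ operators in $\mathcal M_\sigma(\mathbb R^d)$.*

*Proof.* Give $\mathbb R^{2d}$ the norm (2.1). By Proposition 2.1, all singular values of $DF$ are at most $\rho$. On the $d$-dimensional subspace $\{(1+\alpha)x=\alpha x'\}$ we have $DF(x,x')=(0,x)$ and $\rho x'=4cx$. Since $2c\ge\rho$,
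$$\|(0,x)\|^2=\rho^2|x|^2\le(1+4c^2)|x|^2=\|(x,x')\|^2$$
on this subspace. By the min–max principle, at most $d$ singular values exceed $1$. Lemma 1.6 gives the upper bound.

For the lower bound, fix $r\in(1,\rho)$. Take a large prime $Q$ and put $N=\lfloor r^Q/(4\pi)\rfloor$. Apply Theorem 4.2 to $f_N$ on $\mathbb R^k$. Choose a closed ball $B$ whose interior contains $e(D)$, and take $R$ so large that (4.1) holds on $D\times B$. Then $F^Q$ satisfies (5.1) in coordinates centered at $(b,b')$.

If $d=k+1$, let the resolvent act as multiplication by $1/4$ in the last coordinate, and replace $B$ by $B\times[-1,1]^2$. Since $(1+2\alpha)/4<1$, condition (5.1) still holds.

Finally, replace $J_\lambda$ by $(1-\eta)J_\lambda+\eta\kappa I$ with small $\eta>0$. This preserves (5.1), and the new resolvent is smooth and strict. Its operator $A_1$ is thus single-valued, Lipschitz and $C^\infty$. If $K$ is the set given by Lemma 5.1 for $F^Q$, then $\bigcup_{0\le j<Q}F^j(K)$ is compact and forward invariant under $F$. Hence
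$$\operatorname{ent}(A_1;\alpha,\lambda)\ge\frac{k\log N}Q .$$
Let $Q\to\infty$ and then $r\to\rho$. $\square$

We give $\mathcal M_\sigma(\mathbb R^d)$ the topology of graph convergence. By Lemma 1.5, it is homeomorphic to the set of admissible maps, which is closed in $C(\mathbb R^d;\mathbb R^d)$. So it is completely metrizable. The last theorem shows that a typical operator is chaotic at all parameters with $\Delta>0$ simultaneously.

**Theorem 5.3.** *Let $d\ge2$ and $\sigma\ge0$. There is a dense $G_\delta$ subset of $\mathcal M_\sigma(\mathbb R^d)$ whose elements satisfy*
$$\operatorname{ent}(A;\alpha,\lambda)\ge k\log\rho\qquad\text{for all }(\alpha,\lambda)\in(0,1)\times(0,\infty)\text{ with }\Delta>0 .$$
*For each such $A$, the entropy is positive if and only if $[3\alpha-1]_+^2>8\alpha\lambda\sigma$.*

*Proof.* The resolvent identity gives $|J_{\lambda'}y-J_\lambda y|\le|1-\lambda'/\lambda|\,|y-J_\lambda y|$. Together with Lemma 1.5, this shows that $F$ depends continuously on $(A,\alpha,\lambda)$ for the locally uniform topology.

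Fix $\delta>0$ and a parameter pair $(\alpha_0,\lambda_0)$ with $\Delta>0$. The preceding proof provides $Q$, $N$ and an operator $A_1$ with strict resolvent $G=(I+\lambda_0A_1)^{-1}$ such that $F^Q$ satisfies (5.1) and
$$\frac{k\log N}Q>k\log\rho-\delta .$$
Both properties persist for $(\alpha,\lambda)$ in a compact neighborhood $V\subset\{\Delta>0\}$ of $(\alpha_0,\lambda_0)$. Let $W$ be the set of operators for which $F^Q$ satisfies (5.1), in the same coordinates, for all $(\alpha,\lambda)\in V$. Then $W$ is open and contains $A_1$. In particular, there is $R$ such that $W$ contains every operator in $\mathcal M_\sigma(\mathbb R^d)$ whose resolvent of index $\lambda_0$ equals $G$ on $\{|y|\le R\}$.

For $p\in\mathbb R^d$ and $t>0$, put $A^{p,t}(u)=t^{-1}A(p+tu)$. The algorithms for $A$ and $A^{p,t}$ are affinely conjugate at all parameters. Hence every element of the open set
$$U=\{A:\ A^{p,t}\in W\text{ for some }p,t\}$$
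satisfies $\operatorname{ent}(A;\alpha,\lambda)>k\log\rho-\delta$ on $V$.

We claim that $U$ is dense. Work with resolvents of index $\lambda_0$. Strict maps are dense among the admissible ones, by convex combination with $\kappa I$. A strict map $J$ is a contraction, so it has a fixed point $p$. Lemma 4.1 gives admissible maps $\tilde J$, arbitrarily close to $J$, such that
$$\tilde J(p+ty)=p+tG(y)\qquad(|y|\le R).$$
The operator $\tilde A$ with resolvent $\tilde J$ satisfies $\tilde A^{p,t}\in W$. This proves the claim.

For each $\delta=1/n$, cover the region $\{\Delta>0\}$ by the interiors of countably many such neighborhoods $V$. By Baire's theorem, the intersection of all the corresponding sets $U$ is the required dense $G_\delta$ set. $\square$

**Remark 5.4.** In particular, for a generic maximal monotone operator on $\mathbb R^d$, $d\ge2$, no constant step makes the algorithm converge from all starting pairs at any inertia $\alpha\in(1/3,1)$. Theorem 5.3 does not assert that the chaotic sequences arise from a set of starting pairs of positive measure. We also leave open the exact supremum in Theorem 5.2 for odd $d$, and whether its upper bound holds without differentiability of the resolvent.
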